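# How Long Can Learning Outpace Forgetting? An Area Law for Representation Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner should gain more features than it loses. The representation discrepancy of Kim et al. (2025) measures the loss, as the error of rebuilding an earlier hidden layer linearly from a later one. Exchanging the two snapshots measures the gain. We ask how long the gain can exceed the loss in a layer of width $m$. We answer this for mean-square error on a common set of inputs, for every architecture and training algorithm.

First, we prove an *area law*: on a logarithmic time axis, the signed area between the two curves is at most $m\log m-(m-1)\log(m-1)$. This constant is optimal for every $m$. Second, we show that at large width every nonnegative gap profile within this budget can be realized. Third, we show that a learner can forget at most a fraction $\alpha>0$ and acquire at least a fraction $\beta>\alpha$, between all pairs of snapshots, for $m^{1/(\beta-\alpha)+o(1)}$ tasks and no longer. At $\alpha=0$ the answer drops to $m$.

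## 1. Introduction

In continual learning, one network is trained on a stream of tasks, and its hidden layers change along the way. Some of this change destroys old features, and some of it creates new ones. The tension between the two is known as the stability–plasticity dilemma.

Kim et al. (2025) quantify the destructive part by the *representation discrepancy*. This is the error that remains when layer $k$ of the model $h_t$ is approximated by a linear image of layer $k$ of the later model $h_{t+\Delta t}$. Their metric is asymmetric, and it also makes sense for negative $\Delta t$. One of their supplementary experiments uses this. The first-task representation is rebuilt much better from the final model than from the initial one, and they read the gap as retained knowledge.

This raises a question: *how large can the gap between negative and positive lags be, and for how many tasks can it last?* If nothing is ever forgotten, the feature spans are nested, and there is room for only $m$ of them. Dimension counting stops working once any forgetting is tolerated. We find the exact law that replaces it.

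**Main Contributions:**

- We pair the forgetting curve with its time reversal, the *acquisition curve*, and determine the largest possible area between them (Thm. 1). This yields a lower bound on forgetting that holds for all learning algorithms (Cor. 1).
- We characterize the pairs of curves, with acquisition above forgetting, that occur at large width (Thm. 2). We also find the exact exponent of the number of tasks for which a given gap can last (Thm. 3).
- When both directions are measured on the worst input, we show that width limits this number if and only if acquisition is more than twice forgetting (Thm. 4).

## 2. Related Works

### 2.1 Continual Learning Theory

Most analyses fix a training rule and a model, such as linear regression (Evron et al., 2022) or an infinitely wide network (Graldi et al., 2025). Guha & Lakshman (2024) bound forgetting in terms of width, under an assumption on how far the weights move.

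Limits that hold for all algorithms usually count stored bits (Chen et al., 2022). The closest in form to ours are sum rules over lags. Jaeger (2001) bounds the total linear recall of i.i.d. inputs by the number of recurrent units. A recent preprint (arXiv:2612.13325) limits the duration of slowly decaying recall by a power of the number of memory states. Those results concern the recall of stored values. Ours concerns an arbitrary sequence of real-valued feature maps, with no independence or precision assumption.

### 2.2 Representation Forgetting

Davari et al. (2022) measure forgetting with linear probes, and Hess et al. (2024) study empirically how it interacts with the accumulation of knowledge. The regression error we use is among the similarity indices discussed by Kornblith et al. (2019).

The closest work is Kim et al. (2025). Under assumptions on the weights, they bound the discrepancy from above and show that their bound saturates more slowly in wider networks. We give a bound in the other direction, and we identify the most that width can achieve.

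### 2.3 Hilbert Transform Inequalities

Stein & Weiss (1959) found the distribution of the Hilbert transform of an indicator function. On the underlying set, this distribution is logistic (Laeng, 2012). Our Lemma 2 extends this fact, as a sharp inequality, to projections that need not commute. We know of no earlier statement of that extension.

Its main ingredient, Lemma 1, is a version for projections of the tracial joint spectral measures of Heinävaara (2023), which generalize the theorem of Stahl (2013). We include a short proof adapted from his method. Long (2026) has already used these measures to obtain sharp noncommutative Hilbert transform inequalities. Our construction in Lemma 3 borrows prefix fingerprints from protocols for the greater-than function (Nisan, 1993).

## 3. Problem Setup

A network learns $N$ tasks in sequence. Let $X_t$ be the inputs of task $t$, and let $h_t^k(x)\in\mathbb R^m$ be the output of layer $k$ after that task. Kim et al. (2025) define

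$$D_t^k(h_t,\Delta t)=\min_{T\in\mathbb R^{m\times m}}\ \max_{x\in X_t}\ \lVert h_t^k(x)-T h^k_{t+\Delta t}(x)\rVert_2 .$$

We fix the layer and a finite set $X$ of $n$ inputs, with no restriction on $n$. This can be a set of inputs shared by the tasks, or the union of all the $X_t$. We write $[N]=\{1,\dots,N\}$ and $\Lambda(x)=x\log|x|$, with $\Lambda(0)=0$.

**Definition 1 (Trajectory).** A trajectory of width $m$ is a sequence of nonzero matrices $H_1,\dots,H_N\in\mathbb R^{m\times n}$. For a continual learner, the columns of $H_t$ are the features $h_t^k(x)$ for $x\in X$.

**Definition 2 (Stable Rank).** A trajectory has stable rank at least $d\in[1,m]$ if $\lVert H_t\rVert_F^2\ge d\,\lVert H_t\rVert_2^2$ for all $t$.

Every trajectory has stable rank at least $1$.

## 4. Proposed Metric

### 4.1 Motivation

Small forgetting alone is easy to achieve, since a frozen network has none. A lower bound must therefore compare forgetting with how much is learned. We put both on one scale: a feature is *lost* if the later layer cannot produce it linearly, and *new* if the earlier layer could not.

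We average the error over inputs. Under a maximum, a change on a single input can make a whole layer count as new. Sec. 5.3 treats that version.

### 4.2 Forgetting and Acquisition Curves

**Definition 3 (Relative Discrepancy).**

$$\mathcal E(H\mid H')=\min_{T\in\mathbb R^{m\times m}}\frac{\lVert H-TH'\rVert_F^2}{\lVert H\rVert_F^2}\in[0,1].$$

**Definition 4 (Curves).** For an integer lag $\Delta\ge0$, the forgetting and acquisition curves are

$$F(\Delta)=\frac1N\sum_{t=1}^{N-\Delta}\mathcal E(H_t\mid H_{t+\Delta}),\qquad A(\Delta)=\frac1N\sum_{t=1}^{N-\Delta}\mathcal E(H_{t+\Delta}\mid H_t).$$

Both vanish at $\Delta=0$ and for $\Delta\ge N$. We extend them to real lags by linear interpolation, and call $G=A-F$ the *gap*.

If $X\subseteq X_t$, then, since a maximum dominates an average,

$$D_t^k(h_t,\Delta)^2\ \ge\ \tfrac1n\lVert H_t\rVert_F^2\ \mathcal E(H_t\mid H_{t+\Delta}).\tag{1}$$

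Lower bounds on $F$ therefore carry over to the original discrepancy.

**Remark 1.** A common input set is necessary. Let $X_t=\{x_t\}$ and $h^k_t(x_i)=\mathbf 1\{i\le t\}$. On $X_t$, snapshot $t$ can be rebuilt from every later snapshot and from no earlier one, although the width is $1$.

## 5. Theory

Sec. 5.1 bounds the area under the gap. Sec. 5.2 shows how this area can be spread over time. Sec. 5.3 turns to worst-case errors.

### 5.1 Bounding the Area Between the Curves

Define the budget

$$B(m,d)=\frac{m\log m-d\log d-(m-d)\log(m-d)}{d}.$$

It satisfies $\log(m/d)\le B(m,d)\le\log(em/d)$.

**Theorem 1 (Area Law).** *Every trajectory of width $m$ and stable rank at least $d$ satisfies*

$$\left|\int_0^\infty\big(A(\tau)-F(\tau)\big)\,\frac{d\tau}{\tau}\right|\le B(m,d).\tag{2}$$

*More generally, for every horizon $M>0$,*

$$\left|\int_0^M G(\tau)\Big(\frac1\tau-\frac1M\Big)d\tau\right|\le B(m,d).\tag{3}$$

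*For all integers $1\le d\le m$, the constant in (2) is the best possible.*

*Proof.* See Appendix A.1 for the bounds and Sec. 6.1 for optimality. ∎

The budget does not depend on the number of tasks, the number of inputs, or the depth. It depends only on $m/d$, the ratio of the width to the number of directions in heavy use.

**Corollary 1 (Forgetting Catches Up).** *For all integers $\Delta_0\ge1$ and $M\ge2$, some lag $\Delta\in\{\Delta_0,2\Delta_0,\dots,M\Delta_0\}$ satisfies*

$$F(\Delta)\ \ge\ A(\Delta)-\frac{B(m,d)}{\log M}.$$

*Proof.* Split the trajectory into residue classes modulo $\Delta_0$. The linear interpolation of $j\mapsto G(j\Delta_0)$ is a convex combination of the gaps of these subtrajectories, so it obeys (3). Let $g=\min_{j\in[M]}G(j\Delta_0)$. If $g>0$, then

$$B(m,d)\ge g\int_0^M\min(\tau,1)\Big(\frac1\tau-\frac1M\Big)d\tau\ge g\log M.$$

If $g\le0$, the claim is immediate. ∎

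Suppose that on a long stream the acquisition curve stays above a level $a$ from lag $\Delta_0$ on. Then forgetting reaches $a-g$ within $\Delta_0\lceil(em/d)^{1/g}\rceil$ tasks. Neither replay nor regularization can postpone this further.

### 5.2 Evolution of the Two Curves

Theorem 1 suggests writing lags as $\Delta=m^u$. On this scale, the area law is the only restriction on a nonnegative gap.

**Theorem 2 (Attainable Curves).** *Let $U>0$, and let $0\le f\le a\le1$ be measurable functions on $[0,U]$. The following are equivalent.*

1. *There are trajectories, one for each width $m$, such that $F(m^u)\to f(u)$ and $A(m^u)\to a(u)$ in $L^1[0,U]$ as $m\to\infty$.*
2. *$\int_0^U(a-f)\,du\le1$.*

*Proof.* See Appendix A.2. ∎

Next we require progress between every pair of snapshots. Let $N(m;\alpha,\beta)$ be the largest length of a width-$m$ trajectory with

$$\mathcal E(H_s\mid H_t)\le\alpha\quad\text{and}\quad\mathcal E(H_t\mid H_s)\ge\beta\qquad\text{for all }s<t.\tag{4}$$

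**Theorem 3 (Horizon).** *For fixed $0<\alpha<\beta<1$, as $m\to\infty$,*

$$m^{\frac1{\beta-\alpha}-o(1)}\ \le\ N(m;\alpha,\beta)\ \le\ (em)^{\frac1{\beta-\alpha}}.$$

*The upper bound holds for every $m$. In contrast, $N(m;0,\beta)=m$.*

*Proof.* See Appendix A.2. ∎

The exponent is discontinuous at zero forgetting. Suppose each snapshot must be 11% new relative to each earlier one. A learner that forgets nothing lasts $m$ tasks. A learner that may forget 1% of any snapshot can last $m^{10+o(1)}$ tasks.

### 5.3 Worst-Case Acquisition

For maps $h,h':X\to\mathbb R^m$, put $\lVert h\rVert_\infty=\max_{x\in X}\lVert h(x)\rVert_2$ and

$$\mathcal D(h\mid h')=\min_T\lVert h-Th'\rVert_\infty/\lVert h\rVert_\infty .$$

This is the original discrepancy on $X$, divided by the size of the representation space. Let $N_\infty(m;\alpha,\beta)$ be the supremum of the lengths allowed by (4) with $\mathcal D$ in place of $\mathcal E$.

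**Theorem 4.** *Let $m\ge3$ and $0<\alpha<\beta\le1$. Then $N_\infty(m;\alpha,\beta)$ is finite if and only if $\beta>2\alpha$. In that case,*

$$\big\lfloor e^{\alpha^2(m-1)/16}\big\rfloor\le N_\infty(m;\alpha,\beta)\le\Big(1+\frac4{\beta-2\alpha}\Big)^{m^2}.$$

*Proof.* See Appendix A.3. ∎

In particular, a worst-case gap of $1/2$ can last arbitrarily long at width $3$. Forgetting may be measured on the worst input, by (1), but no area law holds if acquisition is measured that way too.

## 6. Examples

We compute two trajectories in closed form. Both have nonnegative entries, as do those of Appendix A.2. They are therefore realized by ReLU networks with one-hot inputs, first weight matrix $H_t$, and identity matrices above it.

### 6.1 A Sliding Window Uses the Whole Budget

Take orthonormal vectors $e_i$ and $0<\eta<1$. Let the rows of $H_t$ be

$$e_t,\dots,e_{t-d+1},\ \eta e_{t-d},\dots,\eta e_{t-m+1}.$$

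This layer uses its $d$ newest features and keeps faint copies of $m-d$ older ones. Its stable rank is at least $d$.

For $0\le i<d$, the feature $e_{t-i}$ is present at time $t+\Delta$ exactly when $\Delta\le m-1-i$. It was present at time $t-\Delta$ exactly when $\Delta\le i$. The gap vanishes for $\Delta\ge m$, and as $\eta\to0$ and $N\to\infty$,

$$G(\Delta)\to\frac1d\sum_{i=0}^{d-1}\big(\mathbf 1\{\Delta\le m-1-i\}-\mathbf 1\{\Delta\le i\}\big).$$

Since $\Lambda''(\tau)=1/\tau$, the integral in (2) equals $\sum_{\Delta\ge1}w_\Delta G(\Delta)$, where $w_\Delta=\Lambda(\Delta+1)-2\Lambda(\Delta)+\Lambda(\Delta-1)$. We have $w_1+\dots+w_j=\Lambda(j+1)-\Lambda(j)$. The limiting area therefore telescopes to

$$\frac{\Lambda(m)-\Lambda(m-d)-\Lambda(d)}d=B(m,d).$$

### 6.2 Several Time Scales Stretch the Budget

Stack $\ell$ such windows on disjoint inputs, each with $q+1$ rows and $d=1$. Advance window $j\in\{0,\dots,\ell-1\}$ once every $q^j$ tasks. In the same limit, the gap of window $j$ is nonnegative, and it equals $1$ for $q^j\le\Delta\le q^{j+1}$.

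The stack has width $m=\ell(q+1)$ and gap at least $1/\ell$ at all lags from $1$ to $(m/\ell-1)^\ell$. This matches the exponent in Cor. 1.

## 7. Conclusion

A layer of width $m$ has a budget of about $\log m$ for acquiring more than it forgets, spent along logarithmic time. A sliding window exhausts this budget, and at large width it can be distributed over time scales in any way.

Our upper bounds hold for every learner. The trajectories that match them are designed, and we do not claim that gradient descent follows them. For worst-case acquisition with $\beta>2\alpha$, we leave open where $\log N_\infty$ lies between orders $m$ and $m^2$.

## A. Proofs

### A.1 Proof of Theorem 1

The proof has three parts. We (1) compare a matrix with its diagonal blocks, (2) use this to bound the Hilbert transform of a path of projections, and (3) express the area through that transform. A scalar added to a matrix stands for that multiple of the identity.

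#### A.1.1 Comparing a Matrix with Its Diagonal Blocks

**Lemma 1 (after Heinävaara).** *Let $S$ be Hermitian and let $P$ be an orthogonal projection. Let $S_1$ and $S_0$ be the compressions of $S$ to the range and the kernel of $P$. There is a finite, compactly supported measure $\rho\ge0$ on $\mathbb R\times[0,1]$ such that, for all polynomials $\psi$ and all $\zeta\in\mathbb C$,*

$$\operatorname{tr}\psi(S+\zeta P)=\operatorname{tr}\psi(S_1+\zeta)+\operatorname{tr}\psi(S_0)+\int\psi''(s+\zeta p)\,d\rho(s,p).\tag{5}$$

*Proof.* For real $p\ne0,1$, let $J_S(p)$ be the sum of $|\operatorname{Im}\lambda|$ over the eigenvalues $\lambda$ of $(P-p)^{-1}S$. A product of two Hermitian matrices has real spectrum if one of them is definite. Hence $J_S=0$ outside $[0,1]$. We first show that

$$\int_0^1J_S(p)\,dp=\pi\big(\operatorname{tr}|S|-\operatorname{tr}|S_1|-\operatorname{tr}|S_0|\big).\tag{6}$$

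By Rellich's theorem (Kato, 1966, Ch. II), the eigenvalues of $P+rS$ can be listed as real-analytic functions $\mu_j(r)$ of $r\in\mathbb R$, with $|\mu_j'|\le\lVert S\rVert_2$. For $c\in\{0,1\}$, the slopes $\mu_j'(0)$ of the branches with $\mu_j(0)=c$ are the eigenvalues of $S_c$. Put

$$Q_j(p,r)=\log\frac{|\mu_j(r)-p|\,|\mu_j(-r)-p|}{(\mu_j(0)-p)^2}.$$

Then $\sum_jQ_j=\log\big|\det\big(I-r^2((P-p)^{-1}S)^2\big)\big|$. The standard integral $\int_0^\infty\log|1-\lambda^2r^2|\,r^{-2}dr=\pi|\operatorname{Im}\lambda|$ gives

$$\pi J_S(p)=\sum_j\int_0^\infty Q_j(p,r)\,\frac{dr}{r^2}.$$

If $\Omega\subset\mathbb R$ is compact and avoids $\mu_j(0)$, then $Q_j/r^2$ is absolutely integrable on $\Omega\times(0,\infty)$. Indeed, $Q_j=O(r^2)$ uniformly for small $r$, and $\int_\Omega|Q_j|\,dp=O(\log(2+r))$ for all $r$. Define

$$I_j(c,\varepsilon)=\int_0^\infty\Big(\int_{c-\varepsilon}^{c+\varepsilon}Q_j\,dp\Big)\frac{dr}{r^2},\qquad I(c,\varepsilon)=\sum_jI_j(c,\varepsilon).$$

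For $0<\varepsilon<1/2$ and $R\ge4$, apply Fubini's theorem on $[-R,R]$ with the $\varepsilon$-neighborhoods of $0$ and $1$ removed. This yields

$$\pi\int_\varepsilon^{1-\varepsilon}J_S\,dp=I(0,R)-I(0,\varepsilon)-I(1,\varepsilon).\tag{7}$$

The estimates below show that the three terms are finite, and give their limits.

Let $\varphi(x)=\Lambda(1+x)+\Lambda(1-x)$, so that $\varphi'(x)=\log\left|\frac{1+x}{1-x}\right|$. This function is even, increasing on $[0,\infty)$, and analytic for $|x|<1$. It is $O(x^2)$ at zero and $O(\log|x|)$ at infinity. Integration by parts gives

$$\int_0^\infty\varphi(\sigma u)\,\frac{du}{u^2}=|\sigma|\int_0^\infty\log\Big|\frac{1+u}{1-u}\Big|\frac{du}u=\frac{\pi^2}2|\sigma|.$$

Carrying out the integral over $p$ and substituting $r=\varepsilon u$, we get

$$I_j(c,\varepsilon)=\int_0^\infty\Big[\sum_\pm\varphi\Big(\frac{\mu_j(\pm\varepsilon u)-c}\varepsilon\Big)-2\varphi\Big(\frac{\mu_j(0)-c}\varepsilon\Big)\Big]\frac{du}{u^2}.$$

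We need three limits.

- If $\mu_j(0)=c$, the bracket lies between $0$ and $2\varphi(\lVert S\rVert_2u)$. By dominated convergence, $I_j(c,\varepsilon)\to\pi^2|\mu_j'(0)|$ as $\varepsilon\to0$.
- If $\mu_j(0)\ne c$, then $I_j(c,\varepsilon)\to0$ by the absolute integrability above.
- For $I(0,R)$, the brackets sum to $\operatorname{tr}[\varphi(P/R+uS)+\varphi(P/R-uS)-2\varphi(P/R)]$. This is $O(\min\{u^2,\log(2+u)\})$ uniformly in $R\ge4$. Hence $I(0,R)\to\pi^2\operatorname{tr}|S|$ as $R\to\infty$.

Inserting these limits into (7) proves (6).

Now give $\rho$ the density $\rho(s,p)=J_{S-s}(p)/2\pi$, which vanishes for $|s|>\lVert S\rVert_2$. For real $\zeta$ and $y$,

$$(P-p)^{-1}(S+\zeta P-y)=(P-p)^{-1}\big(S-(y-\zeta p)\big)+\zeta .$$

Applying (6) to $S+\zeta P-y$ therefore gives

$$\int_0^1\rho(y-\zeta p,p)\,dp=\tfrac12\big(\operatorname{tr}|S+\zeta P-y|-\operatorname{tr}|S_1+\zeta-y|-\operatorname{tr}|S_0-y|\big).$$

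This function of $y$ is continuous and compactly supported, so $\rho$ is finite. Multiply by $\psi''(y)$ and integrate over $y$, using $\frac12\partial_y^2|\lambda-y|=\delta_\lambda$. This proves (5) for real $\zeta$. Both sides are polynomials in $\zeta$, so (5) holds on $\mathbb C$. ∎

#### A.1.2 A Stein–Weiss Inequality for Projections

**Lemma 2.** *Let $P(x)$ be a compactly supported step function on $\mathbb R$, with finitely many jumps, whose values are orthogonal projections. Away from the jumps, put*

$$S(x)=\int_0^\infty\big(P(x+\tau)-P(x-\tau)\big)\frac{d\tau}\tau,$$

*and let $S_1(x)$ be its compression to the range of $P(x)$. Then for every $\xi\in\mathbb R$,*

$$\int\operatorname{tr}\big(S_1(x)-\xi\big)_+\,dx\ \le\ \nu\log(1+e^{-\xi}),\qquad\nu=\int\operatorname{tr}P(x)\,dx.$$

*Proof.* Fix $0<\theta<1$. On $|\operatorname{Im}w|<\pi/\theta$, define an analytic function $\psi$ by

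$$\psi(0)=0,\qquad\psi'(w)=\log\big(1+e^{\theta(w-\xi)}\big).$$

It is real on $\mathbb R$. On the strip $\Sigma=\{0\le\operatorname{Im}w\le\pi\}$, it is $O(1+|w|^2)$, and $\psi''(w)=\theta-\theta/(1+e^{\theta(w-\xi)})$ has nonnegative imaginary part. For real $s$,

$$\operatorname{Im}\psi(s+i\pi)=\int_0^\pi\log\big|1+e^{\theta(s-\xi)}e^{i\theta y}\big|\,dy\ \ge\int_0^\pi\log\big|1+e^{\theta(s-\xi)}e^{iy}\big|\,dy=\pi\theta(s-\xi)_+ .$$

Here we used $\cos\theta y\ge\cos y$ and then Jensen's formula.

By Runge's theorem, (5) with $\zeta=i\pi$ also holds for this $\psi$. Taking imaginary parts gives

$$\operatorname{Im}\operatorname{tr}\psi\big(S(x)+i\pi P(x)\big)\ \ge\ \pi\theta\operatorname{tr}\big(S_1(x)-\xi\big)_+ .\tag{8}$$

For $\operatorname{Im}z>0$, let $Z(z)=\int P(y)(y-z)^{-1}dy$. The matrix $(Z-Z^*)/2i$ is $\pi$ times a Poisson average of $P$, so it lies between $0$ and $\pi I$. The spectrum of $Z(z)$ thus lies in $\Sigma$, and $\Phi(z)=\operatorname{tr}\psi(Z(z))$ is analytic.

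Away from the jumps, $Z$ extends continuously to the real line, with values $S(x)+i\pi P(x)$. At distance $\varepsilon$ from a jump, $\Phi=O(\log^2\varepsilon)$, so small semicircles around the jumps contribute nothing in the limit. At infinity, $\Phi(z)=-\psi'(0)\nu/z+O(|z|^{-2})$. Cauchy's theorem on a large half-disc now gives

$$\int\operatorname{Im}\Phi(x)\,dx=\pi\nu\,\psi'(0)=\pi\nu\log(1+e^{-\theta\xi}).$$

Integrate (8) over $x$ and let $\theta\to1$. ∎

#### A.1.3 Expressing the Area Through the Transform

Let $P_t$ project onto the row space of $H_t$, and put $K_t=H_t^\top H_t/\lVert H_t\rVert_F^2$. Least squares and Def. 2 give

$$\mathcal E(H_s\mid H_t)=1-\operatorname{tr}(K_sP_t),\qquad\operatorname{tr}K_t=1,\qquad0\preceq dK_t\preceq P_t,\qquad\operatorname{tr}P_t\le m.$$

For $x,y\in(0,N]$, set

$$g(x,y)=\operatorname{tr}(K_{\lceil x\rceil}P_{\lceil y\rceil})-\operatorname{tr}(K_{\lceil y\rceil}P_{\lceil x\rceil}),$$

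and set $g=0$ elsewhere. By Def. 4, $\int g(x,x+\tau)\,dx=NG(\tau)$ for all real $\tau\ge0$.

Fix a window $W=[c,c+M]\cap(0,N]$. Let $K(x)=K_{\lceil x\rceil}$ and $P(x)=P_{\lceil x\rceil}$ on $W$, and let both vanish outside $W$. Define $S$ as in Lemma 2. Its integrand vanishes when $\tau$ is less than the distance from $x$ to the nearest jump, and the logarithm of that distance is integrable on $W$. Fubini's theorem therefore gives

$$\int\operatorname{tr}\big(K(x)S(x)\big)\,dx=\iint_{x<y,\ \ x,y\in W}\frac{g(x,y)}{y-x}\,dx\,dy.\tag{9}$$

Since $0\preceq dK\preceq P$, on $W$ we have

$$d\operatorname{tr}(KS)\le\xi d+\operatorname{tr}(S_1-\xi)_+ .$$

By Lemma 2, the quantity in (9) is at most

$$|W|\Big(\xi+\frac md\log(1+e^{-\xi})\Big).$$

Choose $\xi=\log\frac{m-d}d$, or let $\xi\to-\infty$ if $d=m$. The bound becomes $|W|\,B(m,d)$.

Now integrate over $c\in\mathbb R$. Each pair $x<y$ receives weight $(M-(y-x))_+$, and $\int|W|\,dc=NM$. Hence

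$$\int_0^M(M-\tau)\,NG(\tau)\,\frac{d\tau}\tau\le NM\,B(m,d).$$

Reversing the trajectory changes the sign of $G$, which proves (3). Letting $M\to\infty$ proves (2). ∎

### A.2 Proofs of Theorems 2 and 3

We first build a trajectory with prescribed behavior at each time scale. Both theorems then follow by choosing its parameters.

#### A.2.1 Prescribing Both Curves at Every Scale

**Lemma 3.** *Fix $\ell$, numbers $0\le f_j\le a_j\le1$ for $j\in[\ell]$, and an integer $b\ge\sum_j(a_j-f_j)$. Write times in base $q$, as $t=\sum_jt_jq^{j-1}$. As $q\to\infty$, there are trajectories $H_0,\dots,H_{q^\ell-1}$ of width at most $q^{b+o(1)}$ such that, uniformly over $s<t$,*

$$\mathcal E(H_s\mid H_t)=f_j+o(1),\qquad\mathcal E(H_t\mid H_s)=a_j+o(1),$$

*where $j$ is the largest index with $s_j\ne t_j$.*

*Proof.* The polytope $\{\gamma\in[0,1]^\ell:\sum_j\gamma_j\le b\}$ has $0/1$ vertices. So there is a random set of at most $b$ indices that contains each $j$ with probability $a_j-f_j$. Label these indices *compare*. Label each remaining $j$ *drop* with conditional probability $f_j/(1-a_j+f_j)$, and *keep* otherwise. Then $j$ is labeled drop with probability $f_j$. Independently, choose $p$ uniformly among the first $\lceil\log^2q\rceil$ primes.

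The random *tag* of time $t$ records:

- the labels and the prime $p$;
- the residues $\lfloor t/q^{j-1}\rfloor\bmod p$ for all $j\in[\ell]$;
- the digits $t_j$ at the indices labeled compare.

Let the input set $X$ consist of all tags that can occur. Since $p$ is polylogarithmic in $q$, we have $|X|\le q^{b+o(1)}$.

Time $s$ decides whether to *hold* a tag by comparing the recorded residues with its own residues modulo $p$. If all of them agree, it holds the tag. Otherwise, let $j$ be the largest index where they disagree. Then $s$ holds the tag exactly when $j$ is labeled keep, or $j$ is labeled compare and the recorded digit is less than $s_j$. Let $V_s\subseteq X$ be the set of tags held by $s$. It contains all tags of $s$ itself.

Let $H_t$ be the nonnegative diagonal matrix, indexed by $X$, with

$$H_t(x,x)^2=\Big(1-\frac1q\Big)\Pr[\operatorname{tag}(t)=x]+\frac{\mathbf 1\{x\in V_t\}}{q\,|V_t|}.$$

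It has Frobenius norm $1$, and its row space is spanned by the coordinates in $V_t$. Hence, for all $s\ne t$,

$$\mathcal E(H_t\mid H_s)=\Pr[\operatorname{tag}(t)\notin V_s]+O(1/q).$$

Let $j$ be the largest index with $s_j\ne t_j$. The residues above $j$ agree. The residues at $j$ disagree unless $p$ divides a fixed nonzero integer of absolute value less than $q^\ell$. That event has probability at most $\ell\log_2q/\log^2q=o(1)$.

Outside this event, $s$ fails to hold the tag of $t$ exactly when $j$ is labeled drop, or $j$ is labeled compare and $t>s$. This has probability $a_j$ if $t>s$, and $f_j$ if $t<s$. ∎

We pad with zero rows whenever a larger width is needed.

#### A.2.2 Deriving Theorem 2

Apply (3) with $d=1$ and $M=m^U$. Since $|G(\tau)|\le\min(\tau,1)$, we obtain

$$\log m\int_0^UG(m^u)\,du\le\log m+3.$$

Thus the first statement implies the second.

Conversely, the attainable pairs $(f,a)$ form a closed set in $L^1$, by a diagonal argument. Average $f$ and $a$ over equal cells, and multiply both by a factor slightly below $1$. This reduces the claim to step functions with values $f_j,a_j$ on $\ell$ equal cells and $\int(a-f)<1$. After subdividing the cells, $b=\lceil\sum_j(a_j-f_j)\rceil$ satisfies $bU/\ell<1$.

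Use Lemma 3 with $q=\lceil m^{U/\ell}\rceil$. The width is at most $m$ for large $m$. Let $u$ be interior to cell $j$, and let $\Delta$ be an integer adjacent to $m^u$. Then $q^{j-1}\le\Delta=o(q^j)$. For all but a fraction $\Delta/q^j$ of the times $t$, the time $t+\Delta$ lies in the same block of length $q^j$. For these $t$, the largest differing digit is $j$.

Hence $F(m^u)\to f_j$ and $A(m^u)\to a_j$. Bounded convergence gives convergence in $L^1$. ∎

#### A.2.3 Deriving Theorem 3

Under (4), we have $G(\Delta)\ge(\beta-\alpha)(1-\Delta/N)$ for $\Delta\in[N]$. By (2),

$$\log(em)\ge(\beta-\alpha)\Big[1-\frac1N+\int_1^N\Big(\frac1\tau-\frac1N\Big)d\tau\Big]=(\beta-\alpha)\log N.$$

This is the upper bound.

For the lower bound, fix $\ell$ and $0<\eta<\min(\alpha,1-\beta)$. Apply Lemma 3 with

$$f_j=\alpha-\eta,\qquad a_j=\beta+\eta,\qquad b=\lceil\ell(\beta-\alpha+2\eta)\rceil,\qquad q=\lfloor m^{1/(b+1)}\rfloor .$$

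For large $m$, the trajectory satisfies (4), has width at most $m$, and has length $m^{\ell/(b+1)-o(1)}$. Now let $\ell\to\infty$ and $\eta\to0$.

If $\alpha=0$, the row spaces are nonzero and strictly increasing, so $N\le m$. Equality is attained by giving $H_t$ the rows $e_t,\eta e_{t-1},\dots,\eta e_1$, with $\eta>0$ small. ∎

### A.3 Proof of Theorem 4

We write $h_t$ for the feature map at time $t$.

**The case $\beta\le2\alpha$.** For any $N$, take inputs $x_0,\dots,x_N$. Set $h_t(x_0)=(1,0,0)$, and for $i\ge1$ set

$$h_t(x_i)=\begin{cases}(0,\beta/2,\beta/2),&i<t,\\(0,\beta,0),&i=t,\\0,&i>t.\end{cases}$$

Each snapshot has size $1$. For $s<t$ we have $h_s(x_t)=0$, so $\mathcal D(h_t\mid h_s)\ge\beta$.

Now apply the map $(y_1,y_2,y_3)\mapsto(y_1,(y_2+y_3)/2,0)$ to $h_t$. The result agrees with $h_s$ at $x_0$ and at every $x_i$ with $i>t$. At the other inputs it equals $(0,\beta/2,0)$, which is at distance $\beta/2$ from each of the three values above. Thus $\mathcal D(h_s\mid h_t)\le\beta/2\le\alpha$.

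**The upper bound for $\beta>2\alpha$.** Rescale so that $\lVert h_t\rVert_\infty=1$. Choose $g_t=T_th_N$ with $\lVert h_t-g_t\rVert_\infty\le\alpha$. Taking $T=I$ in the definition of $\mathcal D$ shows that $\lVert h_t-h_s\rVert_\infty\ge\beta$ for $s\ne t$.

The $g_t$ are therefore $(\beta-2\alpha)$-separated. They lie in the ball of radius $2$ of a normed space of dimension at most $m^2$. Comparing volumes gives the bound.

**The lower bound.** Let $N=\lfloor e^{\alpha^2(m-1)/16}\rfloor$. Hoeffding's inequality and a union bound, applied to normalized random sign vectors, give unit vectors $v_1,\dots,v_N\in\mathbb R^{m-1}$ with $|\langle v_i,v_j\rangle|\le\alpha/2$ for $i\ne j$. Set

$$h_t(x_i)=\begin{cases}(0,\tfrac\alpha2v_i),&i<t,\\(1,0),&i=t,\\0,&i>t.\end{cases}$$

For $s<t$ we again have $h_s(x_t)=0$, so $\mathcal D(h_t\mid h_s)=1$. Apply the map $(y,v)\mapsto(\frac2\alpha\langle v_s,v\rangle,0)$ to $h_t$. The result agrees with $h_s$ at $x_s$, and differs from it by at most $\alpha/\sqrt2$ at every other input. Hence $\mathcal D(h_s\mid h_t)\le\alpha$. ∎
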